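\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\def\PP{\mathbb P}\def\EE{\mathbb E}\def\RR{\mathbb R}
\def\F{\mathcal F}\def\ve{\varepsilon}\def\sign{\operatorname{sign}}

\begin{document}
\title{Closing times and long-time relaxation in weakly symmetric Gaussian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\centerline{Keywords: Disordered Systems, Asymmetric Neural Networks, Closing Probabilities}

\begin{abstract}
Simulations indicate that the parallel dynamics of $N$ binary neurons with random asymmetric couplings needs a time exponential in $N$ to close on a cycle. We prove a stretched-exponential lower bound. The couplings are Gaussian, diagonal included, and their symmetry $\eta$ is smaller in modulus than an absolute constant. With probability at least $1-\exp(-N^\gamma)$, where $\gamma>0$ is a small constant, the trajectory of a given configuration does not close before time $\exp(N^\gamma)$.

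Under the same assumptions, the overlaps and the energy relax exponentially fast, and then stay constant within $O(N^{-1/5})$ until that time. The conjectured value $\gamma=1$ and the case of larger symmetry remain open.
\end{abstract}

\section{Introduction}
A network of binary neurons with quenched random couplings is one of the simplest disordered dynamical systems. Its configuration $x_t\in\{-1,1\}^N$ evolves by
\begin{equation} x_{t+1}=\sign(Jx_t). \end{equation}
We take
\begin{equation} J=\sqrt{1-|\eta|}\,W+\sqrt{|\eta|/2}\,(W'\pm W'^{T}),\label{model}\end{equation}
where all entries of $W,W'$ are independent $N(0,1/N)$ variables and the sign is that of $\eta$. Thus $\eta$ is the correlation between $J_{im}$ and $J_{mi}$. The basic observables are the overlap $q(x,y)=x\cdot y/N$ and the energy $E(x)=-\|Jx\|_1/N$. A trajectory \emph{closes} when it first returns to an earlier configuration or to its reverse.

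Numerical work \cite{GRY,Nut,BP} found closing times exponential in $N$. Bastolla and Parisi \cite{BP} argued that this holds for all $|\eta|<1$, and explained the transition between short and long attractors through closing probabilities computed in the infinite system. As they point out, their argument assumes that the stationary state of the infinite system still describes a finite network on the enormous time scale of closure. Similar annealed approximations are used for $\eta=0$ \cite{BP0,TH}. For $\eta>0$ the assumption is especially delicate. The mean numbers of fixed points and of cycles of length 2 are then exponentially large \cite{GRY,Hw}, and the trajectory has to miss all of these traps.

Mean-field theory \cite{GDM,EO} describes fixed times as $N\to\infty$; see \cite{DGPZ} for recent rigorous work. Proofs by Gaussian conditioning \cite{Bol} reach almost linear times for some iterations \cite{LW}, but after $N$ steps the observed fields determine the matrix. Superpolynomial orbits are known for specially designed couplings \cite{MGB,KKMN}. For (\ref{model}) we know of no earlier superlinear lower bound on the closing time, even at $\eta=0$.

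\begin{theorem}
Let $\gamma=10^{-9}$. There are absolute constants $\eta_0>0$, $\theta<1$ and $C$ with the following property. Let $|\eta|\le\eta_0$, let $N$ be large, and let $x_0$ be independent of $J$. With probability at least $1-e^{-N^\gamma}$, for all $l\ge1$ and $0\le t\le t'\le e^{N^\gamma}-l$,
\begin{align}
|q(x_t,x_{t+l})|&\le \theta^l/10+N^{-1/5},\label{main1}\\
|q(x_t,x_{t+l})-q(x_{t'},x_{t'+l})|+|E(x_t)-E(x_{t'})|&\le C(\theta^t+N^{-1/5}).\label{main2}
\end{align}
In particular the trajectory does not close before time $e^{N^\gamma}$.
\end{theorem}

Thus, at weak symmetry, the overlaps and energy reached after $O(\log N)$ steps persist for a stretched-exponential time. By Markov's inequality, in a typical network only a vanishing fraction of the configurations fall into a short cycle within that time.

The proof uses the successive digits of the couplings. If $J$ is known up to precision $\delta$, its remaining digits act as a noise that flips a neuron about once in $1/(N\delta)$ steps. We show that this noisy dynamics avoids rare events from \emph{every} starting point, provided that it first behaves regularly for a while. We then freeze the next layer of digits and recover the same statement on a longer time scale. The union bound over starting points is affordable because a configuration has $N$ bits, while a layer has $N^2$ entries.

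Three ideas come from theoretical computer science. That a small memory cannot exhaust a long random string is the principle of Nisan and Zuckerman \cite{NZ}. Ever rarer layers of randomness were used to analyse iterated hash functions in \cite{CJWW,LZ}. There a layer resets the whole state, while here it flips one neuron. Fixing a few over-used coordinates follows Unruh's presampling \cite{Un}.

Section 2 treats times that are small powers of $N$. Section 3 contains the induction over scales and proves the theorem. The discussion lists what is left open.

\section{Overlaps and energy at short times}

\subsection{Scales}
After rescaling $J$ and conditioning on $W'$, it suffices to treat $J=S+W$, where $S$ is any deterministic matrix with $\|S\|\le\ve$ and $\ve$ is a small absolute constant. Constants $c,C$ do not depend on $\ve$. Put
\[ n=\lceil N^\gamma\rceil,\quad k=n^4,\quad \Delta=k^2,\quad K=k^3,\quad T_1=\Delta^2,\quad u=T_1^{1000},\quad L=u^4, \]
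so that $L^5\le N^{0.001}$. Put $\tau=\lceil\log^2N\rceil$, $q_0=N^{-1/5}$, $\delta_0=T_1^{-25}$ and, for $1\le j\le n$,
\[ U_j=L^{j-1},\qquad T_j=T_1U_j,\qquad \delta_j=C_0K/(NU_j), \]
where $C_0$ is a large constant. Note that $N^\gamma\le\log T_n\le n\log N$.

Splitting $W$ into independent Gaussian summands gives approximations $J^0,\dots,J^n$ of $J$ with independent increments, such that $J-J^j$ has independent $N(0,\delta_j^2/N)$ entries. A lower index on a matrix denotes a row. Let $\mathcal N$ consist of a $1/N$-net of the unit sphere and all vectors $x/\sqrt N$, $x\in\{-1,1\}^N$. Write $\Pi_V$ for the projection on $V$, and $\rho_V(x)=\|\Pi_Vx\|/\sqrt N$.

We often observe adaptively chosen linear functionals of a Gaussian vector. The conditional law is then the same as for a non-adaptive choice, and the standardized innovations are independent standard Gaussians.

A \emph{pseudo-orbit} is a sequence in which $x_{t+1}$ is $\sign(J^1x_t)$ with at most $L$ coordinates reversed. In the rest of this section $W$ stands for $J^1-S$, and $E$ is computed with $J^1$. The factor $1-\delta_1^2$ in the variance plays no role.

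\subsection{An auxiliary chain}
Let $x_0=0$ and $h_a=Sx_a+b_a+\zeta_a$. Let $x_{a+1}$ be $\sign h_a$ with at most $L$ prescribed coordinates reversed. The vectors $b_a$ are deterministic. The coordinates of $\zeta$ are independent centered Gaussian sequences with covariance $\Gamma$, where $\|\Gamma-I\|\le1/100$. Let $F$ be one of
\[ v\cdot x_{t+1}\ \ (\|v\|=1),\qquad \|h_t\|_1/\sqrt N,\qquad \sqrt N\,q(x_{s+1},x_{t+1})\ \ (s<t). \]
For $a\le t$ put $d(a)=t-a$, except that $d(a)=s-a$ in the third case if $a\le s$.

\begin{lemma}\label{aux}
We have $\PP(|F-\EE F|>z)\le2e^{-cz^2}$ and
\[ \|\nabla_{b_a}\EE F\|\le C(C\ve)^{d(a)},\qquad |\partial\EE F/\partial\Gamma_{aa'}|\le C\sqrt N(C\ve)^{\max(d(a),d(a'))}. \]
In the third case $|\partial\EE F/\partial\Gamma_{st}|\le0.7\sqrt N$. The reversals change $\EE F$ by at most $CL$.
\end{lemma}
\begin{proof}
Write $\zeta=\xi/2+\zeta'$, with $\xi$ a standard white noise, and condition on $\zeta'$. The chain is then Markov, and its transitions are product measures. Let $f_a$ be the conditional mean of $F$ given the path up to time $a$, as a function of $x_a$. Let $G_a$ be the largest Euclidean norm of its discrete gradient, with $G_{t+1}=1$.

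The explicit factor $x_{s+1}$ in the overlap adds at most 1 to $G_{s+1}$. Apart from it, $f_a(x)=\phi(Sx+b_a+\zeta'_a)$, where $\phi$ is the average over $\xi_a$ of a variable whose variance is at most $G_{a+1}^2$, by the Poincar\'e inequality. Its Hermite expansion gives $\|\nabla^p\phi\|_{HS}\le2^p\sqrt{p!}\,G_{a+1}$ for $p\ge1$.

The $p$-th tensor powers of the columns of $S$ have Gram matrix $(S^TS)^{\circ p}$, of norm at most $\ve^{2p}$. Taylor's formula therefore gives $G_a\le\sum_{p\ge1}(4\ve)^pG_{a+1}/\sqrt{p!}\le C\ve G_{a+1}$. Hence $G_{a+1}\le C(C\ve)^{d(a)}$. This proves the bounds on $\nabla_{b_a}$ and on the reversals.

A function of independent signs with discrete gradient bounded by $G$ is subgaussian with constant $CG$ \cite[Ch.~6]{BLM}. Summing over time, and using Gaussian concentration in $\zeta'$, gives the tail bound.

The derivative in $\Gamma_{aa'}$ is, up to a factor $1/2$ when $a=a'$, the trace of $\nabla_{b_a}\nabla_{b_{a'}}\EE F$. Since $\zeta'$ still contains a white component of variance $1/4$, Bessel's inequality bounds the Hilbert--Schmidt norm of this matrix by twice either gradient bound. Finally, in the third case the $i$-th diagonal entry for $(s,t)$ is $N^{-1/2}$ times the density of $h_{s,i}$ at 0, times twice the sum of two conditional densities of $h_{t,i}$ at 0, one for each value of $x_{s+1,i}$. Each density is at most $(2\pi\cdot0.99)^{-1/2}$, and $4/(2\pi\cdot0.99)<0.7$.
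\end{proof}

\subsection{Loss of memory}
Append $N$ independent Gaussian columns to $W$, and regard $\RR^N$ as a subspace of $\RR^{2N}$. Fix $p$ with $3(p+2)\,0.81^p\le1/5$. A diagonal matrix $\Lambda$ is \emph{admissible} if $0\le\Lambda\le0.81$ and $\|\Lambda-\sqrt{2/\pi}I\|_{HS}\le c_1\sqrt N$. If $c_1$ is small, the following event $\Omega$ has probability $1-e^{-cN}$:
\begin{itemize}
\item $\|W\|\le3$, and $\|\Lambda_pW\cdots\Lambda_1W\|\le1/4$ for all admissible $\Lambda_1,\dots,\Lambda_p$;
\item if $x,x'$ differ in $d\le c_1N$ coordinates, at least half of the coordinates of $W(x-x')$ have modulus at least $\sqrt{d/N}$.
\end{itemize}
The second item is a union bound. For the first, take $W$ square and $M=\Lambda_pW\cdots\Lambda_1W$. By Wick's formula, $\EE\operatorname{tr}(MM^T)^m$ is increasing in every entry of the $\Lambda$'s. Use $m=\tau$, the bound $\limsup\|W^p\|\le p+1$ of \cite{BY}, and Gaussian concentration. This gives the claim for fixed $\Lambda$'s with failure probability $e^{-cN}$; the factor 3 pays for the appended columns. Admissible matrices have a net of any fixed mesh whose entropy per site vanishes with $c_1$.

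Suppose now that $W$ has been observed on a subspace $V$. Let
\[ \dim V\le D,\quad N^{0.1}\le D\le N^{0.6},\quad T_1\le T\le L^2,\quad DT^2\le\chi\le N/T^3,\quad \nu=\sqrt{\chi/N}. \]
An \emph{exception} is an event decided by at most $T^2$ further products $Wx$. Its probability is conditional on the earlier observations, but not on $\Omega$.

\begin{lemma}\label{run}
There are absolute constants $c_2>0$ and $\theta<1$ for which the following holds. Let $(x_t)_{t\le T}$ be a pseudo-orbit with prescribed reversals and $\rho_V(x_0)\le c_2$. Put $V_s=V+\operatorname{span}(x_0,\dots,x_{s-1})$, and fix a subspace $Y$ with $\dim Y\le D$. On $\Omega$, outside an exception of probability $e^{-\chi}$,
\begin{align}
\rho_{V_s}(x_t)&\le C\theta^{t-s}(\theta^s\rho_V(x_0)+\ve)+C\nu&&(s\le t),\label{r1}\\
\rho_Y(x_t)&\le C\theta^t(\rho_V(x_0)+\ve)+C\nu&&(t\ge1).\label{r2}
\end{align}
If $\chi=N^{0.55}$, then also, for $1\le l<\tau$ and numbers $Q_l,E_*$ depending only on $S$,
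\begin{equation}
|q(x_t,x_{t+l})-Q_l|+|E(x_t)-E_*|\le C\theta^t+q_0.\label{r3}
\end{equation}
\end{lemma}
\begin{proof}
\emph{The observed part of $W$ is contracting.} Suppose that $\|\Pi_{V_s}M_p\cdots M_1\|>1/2$, where $M_i=\Lambda_iW\Pi_{V_s}$ and the $\Lambda_i$ are admissible. Take unit vectors $v_0,v'\in V_s$ witnessing this, and observe $v_i=\Lambda_iWv_{i-1}$ in turn. Then
\[ v_p=M_p\cdots M_1v_0+\sum_iM_p\cdots M_{i+1}\Lambda_iW(I-\Pi_{V_s})v_{i-1}. \]
On $\Omega$ we have $\|v_p\|\le1/4$, so the sum has scalar product at least $1/4$ in modulus with $v'$. This requires $|b\cdot We|\ge c$ for one of $p$ known bounded vectors $b$ and one of at most $p$ newly observed orthonormal directions $e$. That event has probability $e^{-cN}$. We include it in the exception for every $s$, together with the event that $W$ has norm above $1.01$ on $V_T\ominus V$.

\emph{Reduction to the auxiliary chain.} Fix $s$ and put $z_t=\Pi_{V_s}x_t$. For $t\ge s$,
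\[ J^1x_t=Sx_t+Wz_t+\sum_{a=s}^t\alpha_{ta}g_a. \]
Here the $g_a$ are independent standard Gaussian vectors, and $\alpha$ is the Cholesky factor of the overlap matrix $\Gamma$ of the vectors $x_t-z_t$. We prove (\ref{r1}) by induction on $t$. Since $|\alpha_{ta}|\le\rho_{V_{a+1}}(x_t)$ for $a<t$, the induction hypothesis makes $\|\Gamma-I\|$ and $\|z_t\|/\sqrt N$ as small as we wish, when $c_2$ and $\ve$ are small.

Round $\alpha$ and the $z_t$ to precision $N^{-10}$. There are $e^{CTD\log N}$ outcomes. On each outcome, if all $\|g_a\|\le N$, the density of the fields is at most twice their density in the auxiliary chain with the rounded parameters, $b_t=Wz_t$, and $Sx_s$ added to $b_s$. Apply Lemma \ref{aux}, with nets in $V_s$ and $Y$. Outside an exception, the normalized projections on $V_s$ and $Y$, the overlaps and the energies are all within $C\nu$ of their means in that chain.

\emph{Contraction.} Without reversals and shifts $b$, the means $\EE x_{t+1}$ vanish by symmetry. Switching on $b_t$ alone gives the mean $\Lambda_tb_t$, where $\Lambda_t$ is diagonal. Its entries are twice averages of Gaussian densities with variance near 1, at points that are small in mean square. So $\Lambda_t$ is admissible. Lemma \ref{aux} controls the earlier shifts, and we get
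\[ \|z_{t+1}-\Pi_{V_s}\Lambda_tWz_t\|\le C\sum_{s\le a<t}(C\ve)^{t-a}\|z_a\|+C\big((C\ve)^{t-s+1}+\nu\big)\sqrt N. \]
Products of $p$ consecutive linear terms have norm at most $1/2$. For some $\theta\in(0.9,1)$ it follows that
\begin{equation}\rho_{V_s}(x_t)\le C\theta^{t-s}(\rho_{V_s}(x_s)+\ve)+C\nu.\label{r4}\end{equation}
The same formula for the mean gives (\ref{r2}).

Given the past, the coordinates of $x_{t+1}$ are independent, and their mean has norm at most $0.81\|Sx_t+W\Pi_{V_t}x_t\|$. The space $V_{t+1}$ is already known. Hoeffding's inequality and a net give
\begin{equation}\rho_{V_{t+1}}(x_{t+1})\le0.82\,\rho_{V_t}(x_t)+3\rho_V(x_t)+\ve+C\nu.\label{r5}\end{equation}
With (\ref{r4}) for $s=0$, this gives (\ref{r1}) for $s=t$. Then (\ref{r4}) gives it for all $s$, with constants that do not depend on the induction hypothesis.

\emph{Stationarity.} Compare two runs that satisfy the preceding estimates, each measured from its own origin $s$. The shifts, and the differences between $\Gamma$ and the overlaps, are $O(\theta^t+\nu)$ after normalization. Let $D_t$ be the largest difference between corresponding overlaps at times at least $t$. Lemma \ref{aux} gives
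\[ D_{t+1}\le0.7D_t+\sum_{m\ge1}(C\ve)^mD_{\max(t-m,0)}+C(\theta^t+\nu). \]
After increasing $\theta$, we get $D_t\le C(\theta^t+\nu)$. By Lemma \ref{aux} the same bound holds for the energies. Fix one such run of length $3\tau$, and let $Q_l,E_*$ be its values at time $\tau$. To obtain (\ref{r3}), place the two origins $\min(t,\tau)$ steps before the times compared.
\end{proof}

\subsection{Nearby trajectories}
Let $B_1$ be the set of configurations $y$ for which one of the following fails, for some pseudo-orbits from $y$ of length at most $3T_2$:
\begin{enumerate}
\item[(i)] $|q(x_t,x_{t+l})|\le\sqrt\ve\,\theta^l+q_0/2$ for $l\ge1$;
\item[(ii)] (\ref{r3}) holds;
\item[(iii)] if $x_1\ne x_1'$, then $|q(x_t,x'_{t'})|\le q_0$ whenever $\max(t,t')\ge\tau$;
\item[(iv)] at most $10\Delta N\delta_0$ rows have $|J^1_i\cdot y|\le5\Delta\delta_0$.
\end{enumerate}
This set depends only on $J^1$.

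\begin{lemma}\label{fork}
Let $D\le N^{0.53}$, $T=4T_2$ and $\rho_V(y)\le C\ve$. For each prescription of the reversals, (i)--(iv) hold on $\Omega$ outside an exception of probability $e^{-c\sqrt N}$.
\end{lemma}
\begin{proof}
Lemma \ref{run} with $\chi=N^{0.55}$ gives (i) and (ii), and Chernoff's bound gives (iv).

For (iii), follow the two pseudo-orbits together, and let $V_t$ contain the past of both. Lemma \ref{run}, applied to each, keeps their projections on $V$ below $C\ve$. The proof of (\ref{r5}) then gives $\rho_{V_t}(x_t),\rho_{V_t}(x'_t)\le C\ve$.

Suppose that $x=x_t$ and $x'=x'_t$ differ in $d\in[1,c_1N]$ coordinates. Let $\xi$ be the unit vector along $x-\Pi_{V_t}x$, and write $x-x'=\lambda x+z$ with $z\perp\xi$. Then $|\lambda|\le C(d/N+\ve\sqrt{d/N})$, so
\[ \|J^1z-W(x-x')\|\le C(\ve+\sqrt{c_1})\sqrt d. \]
Condition on $Wz$, which is independent of $W\xi$. On $\Omega$, at least $N/4$ rows have $|J^1_i\cdot z|\ge\frac12\sqrt{d/N}$ and a conditional mean of $J^1_i\cdot x$ in $[-1,1]$. Since $J^1x'=(1-\lambda)J^1x-J^1z$, each of these rows independently produces opposite signs with probability at least $c\sqrt{d/N}$. Except with probability $e^{-c\sqrt N}$, the next distance is at least $c\sqrt{dN}-2L\ge2d$, provided that $c_1$ is small.

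So the distance exceeds $c_1N$ within $\log_2N$ steps. At every step the overlap changes from $q$ to $\frac2\pi\arcsin q+O(\ve)$, except with probability $e^{-N^{0.9}}$. After a bounded number of further steps, $|q(x_t,x'_t)|\le\sqrt\ve$.

Now continue the first pseudo-orbit alone, and use (\ref{r2}) with $Y$ spanned by $x'_t-\Pi_{V_t}x'_t$. Since $\|\Gamma-I\|\le1/100$, the normalized projection of $x'_t$ on everything observed is at most $C\sqrt\ve\le c_2$. Lemma \ref{run} for the second pseudo-orbit gives (iii) when $t'\ge\tau$. Exchanging their roles completes the proof.
\end{proof}

\subsection{Arbitrary initial configurations}
A path is \emph{sound} if, at each step, $x_t\notin B_1$, at most $L/2$ rows have $|J^1_i\cdot x_t|\le\delta_1$, and $x_{t+1}$ differs from $\sign(J^1x_t)$ in at most $L/2$ coordinates. Its last configuration may lie in $B_1$. A \emph{family} is a set of sound paths with a common start, no two of which agree during the first $3\Delta$ steps.

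\begin{prop}\label{base}
With probability $1-e^{-cN}$, for every family, every $t\in[T_1/2,10kT_1]$ and each choice of one of the following properties, at most $N^{14}$ members have that property:
\begin{enumerate}
\item[(a)] $\rho_Y(x_t)^2>1/n$, where $\dim Y\le N/T_1^{18}$;
\item[(b)] $|v\cdot x_t|>q_0\sqrt N$, where $v\in\mathcal N$;
\item[(c)] $x_t\in B_1$;
\item[(d)] outside a given set of at most $N/100$ rows, fewer than $N\delta_0/(10\Delta)$ rows satisfy both $|J^1_i\cdot x_t|\le\delta_0/\Delta$ and $\min_{s<t}|J^1_i\cdot x_s|>4\Delta\delta_0$.
\end{enumerate}
\end{prop}
\begin{proof}
We explore members one after another. Let $V$ be the space observed so far. Given $t_*$, put $m=\lceil t_*\log^3N\rceil$, and call a member \emph{far} if $\rho_V(x_s)^2\le1/n$ for $t_*\le s<m$.

At first we apply $W$ to $x_s+N^{-5/2}e_s$, where $e_s$ is an unused appended coordinate. On $\Omega$ this changes each field by less than $\delta_1$, so the member is still specified by $L$ reversals per step. The first $m$ such vectors, projected orthogonally to $V$, have overlap matrix $\Gamma-\Gamma_V+N^{-6}I$, where $0\le\Gamma_V\le\Gamma$. By (i), $\|\Gamma-I\|\le C\sqrt\ve$. For a far member, $\operatorname{tr}\Gamma_V\le t_*+m/n$. Since $\log(1-z+N^{-7})\ge-Cz\log N$ on $[0,1]$,
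\[ \log\det(\Gamma-\Gamma_V+N^{-6}I)\ge-C\sqrt\ve\,m-C\log N\operatorname{tr}\Gamma_V\ge-C'\sqrt\ve\,m. \]
The determinant is the product of the squared Gram--Schmidt residuals. So some $x_s$ with $s<m$ has normalized projection at most $c_2$ on the space observed before it. From the first such time we use exact products, and Lemma \ref{run} applies.

Suppose that $r\le N^{0.51}$ members are explored, and that the $a$-th meets an exception of probability $e^{-\chi_a}$. There are at most $e^{3N\log N}$ choices of start, time, property (b)--(d), reversals and integers $\chi_a$. Hence, with probability $1-e^{-N}$, in all cases
\begin{equation}\textstyle\sum_a\chi_a\le4N\log N.\label{budget}\end{equation}

Let $(d,t_*,R)$ denote the assertion that, in every family, for every $t\ge t_*$ and $\dim Y\le d$, at most $R$ members have $\rho_Y(x_t)^2>1/n$. If all members of a family have this property, the Cauchy--Schwarz inequality gives
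\begin{equation} n^{-2}\le d\,\overline{q^2},\label{cs}\end{equation}
where the bar is the average over ordered pairs of members at time $t$. By (iii), the assertion $(N^{0.39},4\Delta,N)$ holds.

Assume $(d,t_*,R)$. Put $T=10kT_1$, and let $N^{0.1}\le r\le\sqrt N$ with $D=rT^2\le d$. Sample $r$ independent members of a family of size at least $N^6R$. With probability $1-N^{-5}$ each is far from the preceding observations. Let $t\ge t_*\log^4N$, and let $Y_a$ be spanned by the configurations at time $t$ of the first $a-1$ samples. By (\ref{r2}) and (\ref{budget}),
\[ \sum_a\rho_{Y_a}(x^a_t)^2\le CT^3\log N+CrDT^2/N\le CT^4. \]
If $G$ is the overlap matrix of the $x^a_t$, then $\|G-I\|_{HS}^2\le2\|G\|\sum_a\rho_{Y_a}(x_t^a)^2$. Hence $\|G-I\|_{HS}\le CT^4$. Averaging over the sample gives $\overline{q^2}\le CT^8/r^2$, and (\ref{cs}) gives $(r^2/T^9,t_*\log^4N,N^6R)$. Taking $r=\lfloor N^{0.38}\rfloor$ and then $r=\lfloor\sqrt N\rfloor$ proves (a).

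If more than $N^{14}$ members had one of the properties (b)--(d), then (a) would let us choose $\lfloor N^{0.51}\rfloor$ of them, each far from the preceding ones. Each would meet an exception of probability $e^{-c\sqrt N}$. For (b) this follows from (\ref{r2}), and for (c) from (\ref{r1}) and Lemma \ref{fork}. For (d) it is Chernoff's bound: by (iv) the earlier observations exclude $o(N)$ rows, and most other rows have a field with conditional mean in $[-\frac12,\frac12]$ and variance near 1. This contradicts (\ref{budget}).
\end{proof}

\section{Closing probabilities at long times}

\subsection{Good paths}
A \emph{place} $(t,i)$ of a path is the update of neuron $i$ from $x_t$. It is an \emph{$l$-event} if $|J^l_i\cdot x_t|\le u\delta_l$. It is \emph{$l$-touched} if $|J^l_i\cdot x_t|\le uL\delta_l$, or if $l\ge2$ and it is an $(l-1)$-event. It is \emph{$l$-wild} if it is not an $l$-event and $x_{t+1,i}\ne\sign(J^l_i\cdot x_t)$. The conditions of level $l$ are:
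\begin{enumerate}
\item[(G1)] On every interval of $U_l$ steps, $\sum_{t,i}\exp(-(J^l_i\cdot x_t)^2/2\delta_l^2)\ge K_l:=K(1-1/n)^l$.
\item[(G2)] Every interval of at most $3T_l$ steps contains at most $u^{3/2}$ events, $L^2$ touched places, $k$ wild places, and $k$ touched places whose row was already touched in the interval. If $l\ge2$, it contains at most $k$ events that follow another of its events within $3T_{l-1}$ steps.
\item[(G3)] $|q(x_t,x_{t'})|\le q_0$ for $\tau\le t'-t\le3T_l$.
\item[(G4)] If $l=1$, no configuration is in $B_1$. If $l\ge2$, no segment of $3T_{l-1}$ steps is in the set $B_l$ defined below.
\end{enumerate}
A path is \emph{$j$-good} if it satisfies the conditions of levels $1,\dots,j$. It is \emph{$(j,H)$-good}, for a set $H$ of rows, if in addition
\begin{enumerate}
\item[(H)] in every interval of $T_j$ steps, the $j$-events in rows of $H$ can be covered by $\Delta$ intervals of $U_j$ steps.
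\end{enumerate}
Conditions are checked chronologically: first (G3) and (G4) for $x_t$, then the places $(t,i)$ one by one, then (G1).

To define $B_l$, continue a segment for $U_l+7T_{l-1}$ steps with the following Markov chain $R_l$. At an $l$-event it adds an independent $N(0,\delta_l^2)$ noise to $J^l_i\cdot x$, and elsewhere it follows $J^l$. A continuation is \emph{clean} if:
\begin{itemize}
\item together with the segment, it is $(l-1)$-good;
\item by itself, it satisfies (G1) and (G2) at level $l$ and has no $l$-wild place;
\item its $l$-events are in distinct rows and more than $3T_{l-1}$ steps apart.
\end{itemize}
Its \emph{tail} consists of its last $3T_{l-1}$ steps. The segment is in $B_l$ if two independent continuations satisfy one of the following:
\begin{enumerate}
\item[(B1)] with probability at least $N^{-7}$, both are clean and their tails contain configurations with $|q|>q_0$;
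\item[(B2)] with probability at least $N^{-0.975k}$, both are clean and $k$ rows have $(l-1)$-events in both tails.
\end{enumerate}
Thus $j$-goodness depends only on the path and on $J^1,\dots,J^j$.

\subsection{The inductive statement}
For each $l$ let $\tilde J^{(l)}$ be $J^l$ plus an independent copy of $J-J^l$. Let $\F_{j,H}$ be generated by $J^0,\dots,J^j$ and by the rows in $H$ of all our matrices. Write $\PP_{j,H}=\PP(\,\cdot\mid\F_{j,H})$.

The \emph{plain} orbit follows $J$. A \emph{$j$-plan} may modify it in two ways. It may switch at a given time to $\tilde J^{(l)}$, for one $l>j$. It may also prescribe the outcomes of at most $2(n-j+1)k$ places within $\tau$ consecutive steps. A \emph{fork} at $t_0$ is a pair of planned orbits with the same switch and with prescriptions only in $[t_0,t_0+\tau)$, which differ at time $t_0+1$. A \emph{close pair} consists of times $t,t'>t_0$ with $|q(x_t,x'_{t'})|>q_0$ whose \emph{depth} $\max(t,t')-t_0$ is at least $\tau$.

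\begin{lemma}\label{tame}
Consider a planned orbit or fork of length at most $T_n^2$, under $\PP_{j,H}$ with $j\ge1$. Except with probability $e^{-\Delta^2/3}$, as long as at most $u^{1.6}$ $j$-events have occurred, every row $i\notin H$ satisfies $|(J'-J^j)_i\cdot x_t|\le u\delta_j/2$. Here $J'$ is the matrix in use, or $J^{j+1}$.
\end{lemma}
\begin{proof}
Use the \emph{simple rule}: outside $H$, observe the field at $j$-events, and follow $J^j$ elsewhere. If all standardized innovations are at most $\Delta$, Bessel's inequality bounds the conditional mean of each variable in the statement by $\Delta u^{0.8}\delta_j$. It deviates from that mean by more than $\Delta\delta_j$ with probability at most $2e^{-\Delta^2/2}$. Take a union bound. By induction on time, the simple rule then reproduces the orbit.
\end{proof}

Suppose that a stretch of $U_j$ steps satisfies (G1), and that its events are unprescribed and lie in distinct, previously unobserved rows outside $H$. Under the simple rule, or under $R_j$, the probability of following this stretch is at most
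\begin{equation} \exp\Big(-\sum_{\text{events}}\Phi(-|J^j_i\cdot x_t|/\delta_j)\Big)\le e^{-cK/k}=e^{-ck^2}.\label{entropy}\end{equation}
Here $\Phi$ is the Gaussian distribution function. Places with $|J^j_i\cdot x_t|>k\delta_j$ contribute $o(1)$ to (G1).

Put
\[ h_j=(n-j+1)N^{0.965},\quad A_j=T_1^{70}(1+1/n)^{4j},\quad \epsilon_j=e^{-\Delta+jn^2k},\quad \phi_j=e^{-k+jn^2}. \]
Let $\Omega_j$ be the event that the following bounds on $\PP_{j,H}$ hold for all $|H|\le h_j$, all starting points and all $j$-plans. \emph{Each event includes the requirement that its paths be $(j,H)$-good before the moment at which it occurs.}
\begin{enumerate}
\item[(P1)] For $t\in[T_j,2T_j]$ and $v\in\mathcal N$, the event $|v\cdot x_t|>q_0\sqrt N$ has probability at most $\epsilon_j$.
\item[(P2)] A list of at most $2k+2$ \emph{marks} at times in $[T_j,10kT_j]$ is realized with probability at most the product of their weights. There are two kinds of lists. In the first, the marks are at distinct places; a mark requires $|J^l_i\cdot x_t|\le\rho$, with $\rho\in\{u\delta_l,uL\delta_l\}$, and has weight $A_j\rho$. In the second, the orbit is plain; the marks require distinct $l$-wild places, at given times and in a given set of rows, and each has weight $A_jN\delta_l/u$. Here $1\le l\le n$, and the rows must be in $H$ if $l>j$.
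\item[(P3)] Condition (H) fails on an interval beginning in $[T_j,2T_j]$ with probability at most $\epsilon_j$.
\item[(P4)] Two plans give a fork at $t_0\in[T_j,2T_j]$ with a close pair of depth at most $3T_j$ with probability at most $\epsilon_j$.
\item[(P5)] The plain orbit violates a condition of level at most $j$, on an interval beginning in $[T_j,2T_j]$, with probability at most $\phi_j$.
\end{enumerate}
Each of these events is an $\F_{j,H}$-measurable set of paths or pairs of paths. There are at most $e^{3N\log N}$ of them. Every product in (P2) exceeds $e^{-3kn\log N}$, so additive errors of size $e^{n^2}\epsilon_j$ are negligible there.

\begin{prop}\label{ind}
For $1\le j\le n$, $\PP(\Omega_j^c)\le\exp(-N^{0.99}+jN^{0.98})$.
\end{prop}

First note that (P2) bounds a violation of (G2) at level $j$ by $e^{-k}$. In $3T_j$ steps, the total weights of events, touched places and wild places are at most $u^{1.1}$, $L^{1.3}$ and $u^{-0.9}$. Factorial moments of order $k$ handle the first three counts. Too many repeated rows give $s\le2k+2$ marks in at most $s-k-1$ rows, of total weight at most $(sL^{1.3})^sN^{-k-1}$. Too many closely spaced events give lists of total weight at most $(Cku^{2.2}/L)^{k+1}$.

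\subsection{Freezing one layer of the couplings}
Fix $0\le j<n$ and $|H|\le h_{j+1}$, and condition on $\F_{j,H}$. We want to bound $\PP_{j+1,H}(\mathcal E)$ for all but a tiny fraction of the layers $Z=J^{j+1}-J^j$. A \emph{replica} is a new independent draw of everything that remains random given $\F_{j+1,H}$. We explore $r=Nn^2$ replicas in turn. The \emph{record} is the list of earlier observations, each a linear functional of one row.

For $j\ge1$, a row is \emph{heavy} if it was observed more than $N^{0.04}$ times, or if the squares of its standardized innovations sum to more than $N^{0.04}$. For $j=0$, it is heavy if it was observed more than $N/T_1^{18}$ times. Let $H'$ consist of $H$, the heavy rows, and the rows of the marks if $\mathcal E$ is a list of the first kind. Before exploring a replica, we reveal its rows in $H'$ completely. The record is \emph{regular} if $|H'|\le h_j$, where $h_0=N/100$. For $i\notin H'$, let $V_i$ be the span of the configurations at which earlier replicas observed row $i$.

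A \emph{cover} of $\mathcal E$ is a bound $1_{\mathcal E}\le1_{\mathcal A}+\sum_bc_b1_{\mathcal B_b}$ for each regular record, with fixed weights $c_b\ge0$ and $\sum c_b\le e^L$. Each $\mathcal B_b$ must be decided by at most $L^3$ observations, or $N/T_1^{23}$ if $j=0$. The cover has \emph{mass} $\beta$ if always $\sum c_b\PP(\mathcal B_b\mid\text{record})\le\beta$. It has \emph{error} $\alpha$ on $\Omega'\in\F_{j+1,H}$ if always $\PP_{j+1,H}(\mathcal A)\le\alpha$ on $\Omega'$.

\begin{lemma}\label{mom}
If $\beta\ge e^{-L}$, then $\PP\big(\Omega',\ \PP_{j+1,H}(\mathcal E)>\alpha+(1+1/n)\beta\big)\le e^{-Nn/2}$.
\end{lemma}
\begin{proof}
Put $\beta'=(1+1/n)\beta$. On the event in question, $\sum c_b\PP(\mathcal B_b\mid Z,\text{record})\ge\beta'$ for every regular record. Insert this inequality $r$ times, each time adding to the record the observations that decide $\mathcal B_b$. Stop if the record becomes irregular, and average over $Z$. The terms that are never stopped contribute at most $(\beta/\beta')^r$.

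For $j=0$ the record is always regular, by counting observations. For $j\ge1$, an irregular record needs at most $rL^3$ squared innovations to sum to more than $rL^4$. For a given sequence of indices $b$, this has probability at most $e^{-rL^4/4}$. The stopped terms contribute at most $re^{2Lr-rL^4/4}$.
\end{proof}

We explore a planned orbit as follows. Outcomes are known in rows of $H'$ and at prescribed places. At any other place, let $\bar h$ and $\varsigma$ be the conditional mean and standard deviation of the field. Observe the field if $|\bar h|\le2\Delta\delta_j$, or if $j\ge1$ and the place is a $j$-event. Otherwise use $\sign\bar h$.

A \emph{surprise} is a place where the field differs from $\bar h$ by more than $\Delta\varsigma$. Without surprises, the explored path is the orbit. The first surprise is covered by guessing its place and observing the field there, with mass $e^{-\Delta^2/3}$. We include these terms in every cover, and we put the failure of Lemma \ref{tame} at level $j+1$ into $\mathcal A$.

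An observed place is then a $j$-event or has $|J^{j+1}_i\cdot x_t|\le4\Delta\delta_j$. For $j=0$, condition (iv) keeps the number of observations on a good path within the limit. For $j\ge1$ the place is $(j+1)$-touched, so (G2) does the same, and also allows at most $u^{1.6}$ observations per row. We abandon an exploration that exceeds these limits or observes a surprise.

\subsection{The first scale}
We prove Proposition \ref{ind} for $j=1$. A $(1,H)$-good path is sound. At least $\Delta$ of its first $3\Delta$ steps satisfy the hypotheses of (\ref{entropy}). Hence, on the event of Proposition \ref{base}, such a path has any given property (a)--(d) with $\PP_{1,H}$-probability at most $e^{-2\Delta}$. This gives (P1) and the part (G4) of (P5). Conditions (i) and (iii) give (G3) and (P4).

For the rest we use Lemma \ref{mom} with $j=0$, and two further properties of the couplings. The first is $\|J-J^l\|\le3\delta_l$ and $\|J^l\|\le4$ for all $l$. For the second, put $P=T_1^{26}$. Take $s\le2k+2$ distinct rows, each from one of the matrices $J^l$, and let $b_1,\dots,b_N\in\RR^s$ be the resulting columns. We require, for all $1\le\|\lambda\|\le e^{n^2}$,
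\begin{equation}\#\{m:|\sin(\lambda\cdot b_m)|\le P^{-2}\min(1,\|\lambda\|/\sqrt N)\}\le N/2P.\label{gen}\end{equation}
For fixed $\lambda$ the columns qualify independently, with probability at most $CP^{-2}$. Chernoff's bound and a net show that both properties fail with probability at most $e^{-N^{0.995}}$. Let $\Omega'$ be the event that Proposition \ref{base} holds and that they fail with $\PP_{1,H}$-probability at most $e^{-2\Delta}$. We use them only on revealed rows.

Put their failure into $\mathcal A$. Put there also the occurrence, after time $T_1/2$, of (a) for some $V_i$ or of (d) for $H'$. At a step after that time, call a row \emph{usable} if it is outside $H'$, is unprescribed, has not been observed by this replica, and has $|\bar h|\le2\Delta\delta_0$. The usable fields are conditionally independent, with $\delta_0/2\le\varsigma\le\delta_0$.

As (d) does not occur, at least $N\delta_0/(20\Delta)$ usable fields have modulus at most $2\delta_0/\Delta$. Each does so with conditional probability at most $C\Delta^{-1}e^{-\bar h^2/2\varsigma^2}$. So, apart from a cover of mass $e^{-\sqrt N}$, at every such step
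\begin{equation}\sum_{\rm usable}e^{-\bar h^2/2\varsigma^2}\ge cN\delta_0.\label{usable}\end{equation}
Observe also $J^1_i\cdot x_t$ in the usable rows. The sum in (G1) has conditional mean at least $cN\delta_1\ge2K$, if $C_0$ is large. Chernoff's bound covers a violation of (G1) with mass $e^{-cK}$.

Let $\pi_m$ be the probability of the less likely outcome in the usable row $m$. By (\ref{usable}), $\sum\pi_m\ge cN\delta_0/\Delta\ge N/P$. Condition on the other rows. The $s$ marked fields at the next time form the vector $X=\sum_mb_mx_{t+1,m}$. By (\ref{gen}), its characteristic function satisfies
\[ |\widehat X(\lambda)|\le\exp\Big(-\sum\pi_m\sin^2(\lambda\cdot b_m)\Big)\le\exp\big(-\min(N,\|\lambda\|^2)/2P^5\big) \]
in the stated range of $\lambda$. Esseen's inequality \cite{Es} gives, for $\rho_a\ge\delta_n$,
\begin{equation}
\PP(|X_a|\le\rho_a\ \forall a)\le C^s\prod_a\rho_a\int_{|\lambda_a|\le1/\rho_a}|\widehat X(\lambda)|\,d\lambda\le\prod_a(T_1^{66}\rho_a).\label{ess}
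\end{equation}
Multiplying over time covers the lists of the first kind.

For wild marks, Lemma \ref{tame} leaves only rows in $H$. Let $G=J-J^l$, and let $\bar x$ be the conditional mean of the next configuration $x$. Hoeffding's inequality gives $|G_i\cdot(x-\bar x)|\le3\Delta\delta_l$, apart from a cover of mass $e^{-\Delta^2/3}$. A wild place has $u\delta_l<|J_i^l\cdot x|\le|G_i\cdot x|$. Hence $\rho_i:=2|G_i\cdot\bar x|\ge u\delta_l$ and $|J^l_i\cdot x|\le\rho_i$. These $\rho_i$ sum to at most $4\|G\bar x\|^2/(u\delta_l)\le36N\delta_l/u$. Summing (\ref{ess}) over the rows covers the lists of the second kind.

A violation of (H) at any level $j$ produces $\Delta$ events in rows of $H$, at least $U_j$ steps apart. The total weight of these lists is at most
\begin{equation}(T_jh_jA_ju\delta_j)^\Delta\le N^{-\Delta/100}.\label{hrows}\end{equation}
For $j=1$, (\ref{ess}) at $\Delta$ distinct times thus covers (P3). Lemma \ref{mom} and a union bound complete the first scale. Markov's inequality controls the failure of $\Omega'$, since there are at most $e^{N^{0.975}}$ sets $H$.

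\subsection{From one scale to the next}
Let $1\le j<n$. We put into $\mathcal A$ the event that the current replica violates $\Omega_j$, and let $\Omega'$ be the event that this has $\PP_{j+1,H}$-probability at most $e^{-2\Delta}$. Whether (P1)--(P5) hold for the set $H'$ is decided by the revealed rows. By Lemma \ref{mom}, Markov's inequality and a union bound, it remains to construct covers for the events of level $j+1$.

Choose orthonormal bases of the spaces $V_i$. They contain at most $N^2$ vectors in all. A configuration $x$ is \emph{free} if $|v\cdot x|\le N^{-0.09}\sqrt N$ for each of them.

Given the record, the unknown part of a row $i\notin H'$ has a mean $\mu_i\in V_i$ with $\|\mu_i\|\le\delta_jN^{0.02}/\sqrt N$. Its covariance differs from the prior one only on $V_i$. For free $x$,
\begin{equation}\rho_{V_i}(x)\le N^{-0.07},\qquad|\mu_i\cdot x|\le N^{-0.05}\delta_j.\label{free}\end{equation}
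The observations of the current replica move the mean by at most $\Delta u^{0.8}\delta_j$. So $|\bar h-J^j_i\cdot x|\le u\delta_j/4$, and at free configurations our exploration is the simple rule.

The next lemma replaces the Markov property. A \emph{window} is the continuation of an exploration from its current configuration.

\begin{lemma}\label{win}
Take an event of (P1)--(P5) at level $j$, for the set $H'$ and the current configuration, with bound $b$. Given all earlier observations, the probability that the window realizes it and satisfies the following conditions is at most $(1+N^{-0.02})(b+e^{-\Delta^2/3})$.
\begin{enumerate}
\item[(W1)] All configurations that are updated in the window are free.
\item[(W2)] If this replica observes a row both before and in the window, the two configurations have $|q|\le q_0$.
\item[(W3)] In each row, the overlap matrix of the configurations observed in the window is at least $I/3$. So is that of the configurations observed earlier by this replica. For the latter, matrices independent given $J^{j+1}$ may be treated separately.
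\end{enumerate}
\end{lemma}
\begin{proof}
Fix a sequence of observed configurations and a row. Given the record, the earlier observations of this replica have covariance at least $\delta_{j+1}^2/3$, because of its own finer layers. By (W2) and (\ref{free}), their covariances with the observations in the window are at most $2N^{-0.07}\delta_j^2$. Their number, their standardized innovations and $\delta_j/\delta_{j+1}$ are all at most $L$.

Therefore the means and covariances in the window differ from those under $\PP_{j,H'}$ by at most $N^{-0.04}$, in units of $\delta_j$ and $\delta_j^2$. Under $\PP_{j,H'}$ the covariance is at least $\delta_j^2/3$. The window has at most $u^{1.6}$ observations, each within $u\delta_j$ of $J^j_i\cdot x$. So the ratio of the two densities is at most $1+N^{-0.02}$. Both explorations follow the simple rule, and Lemma \ref{tame} completes the proof.
\end{proof}

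A path is \emph{separated} if $|q|\le q_0$ at all lags of at least $\tau$. It is \emph{settled after $s_0$} if it is 1-good and separated, and after $s_0$ it is $(j,H')$-good and free. A time $s\ge s_0+\tau$ is a \emph{cut} if no row has $j$-events in both $[s-\tau,s)$ and $[s,s+\tau)$.

By (G2), all but $k\tau$ of any $T_j$ consecutive such times are cuts. On a settled path, a window beginning at a cut satisfies (W1)--(W3), the last by (i). To \emph{use} one of (P1)--(P5) at time $t$ will mean to guess a cut in $[t-2T_j,t-T_j]$ and to apply Lemma \ref{win} there.

\begin{lemma}\label{settle}
Consider a planned orbit of length at most $10kT_{j+1}$ whose exploration respects the limits of section 3.3.
\begin{enumerate}
\item[(a)] If it is $j$-good after $s_0$, and settled after $s_0$ up to time $s_0+3T_j$, then it stays settled, apart from a cover of mass $e^{n^2}\epsilon_j$.
\item[(b)] The $\PP_{j+1,H}$-probability that it is $(j+1,H)$-good up to $T_{j+1}/2$, but has no such $s_0\le T_{j+1}/2-3T_j$, is at most $e^{-2\Delta}$.
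\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the first failure. It is a violation of (H) for $H'$, or a large overlap with a basis vector, or a large overlap with a configuration more than $3T_j$ steps old. Guess its time and the vector. Use (P3), or use (P1) after rounding the vector to $\mathcal N$. There are at most $e^{n^2}/4$ guesses.

(b) Continue a segment outside $B_{j+1}$ with $R_{j+1}$. Suppose that, with probability $\pi\ge N^{-3}$, the continuation is clean and its tail contains an $x$ with $|v\cdot x|>N^{-0.09}\sqrt N$, for a given unit vector $v$. Two independent such $x$ have $\EE q^2\ge N^{-0.36}$. Then (B1) holds, since $\pi^2(N^{-0.36}-q_0^2)\ge N^{-7}$. So $\pi<N^{-3}$.

Similarly, suppose that a clean tail has $j$-events in $k$ rows of $H'$ with probability at least $1/N$. Two tails then share $k$ rows with probability at least $N^{-2}|H'|^{-k}$, and (B2) holds. Thus a continuation is clean, with a tail that is not free or not $(j,H')$-good, with probability at most $2/N$.

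Explore the orbit by the simple rule at level $j+1$. Consider the continuations beginning at times $2aU_{j+1}$, for $1\le a<\Delta^2/5$. By (G2) and (H), at least $\Delta^2/6$ of them are clean and unprescribed, and have no $(j+1)$-event in $H$ or in a previously observed row. The conditional probability of any such continuation is at most its probability under $R_{j+1}$. All of them fail with probability at most $2^{\Delta^2/5}(2/N)^{\Delta^2/6}$. Separation holds by (G3).
\end{proof}

We may now assume that all paths are settled after $T_{j+1}/2$, and we treat the five statements in turn.

\emph{Overlaps and marks.} For (P1), use (P1) at level $j$. For (P2), Lemma \ref{tame} confines wild marks of level $j+1$ to rows of $H$. Split the marks into clusters at gaps longer than $2T_j+1$. Use (P2) once for each cluster; the windows are disjoint and shorter than $10kT_j$.

Here we average over the cuts instead of summing: each of the $T_j$ candidates gets the weight $(1+1/n)/T_j$. The mass is at most the product of the weights of level $j$, times $(1+1/n)^2$ per mark. The definition of $A_{j+1}$ absorbs this factor, that of Lemma \ref{mom}, and the additive errors. The same cover with $\Delta$ clusters of one mark, together with (\ref{hrows}), gives (P3).

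\emph{Forks.} At levels 1 and 2 the event in (P4) is empty, by (iii). Let $j\ge2$, and take a close pair of least depth. By (G2), each branch has at most $k+1$ $j$-events in $[t_0,t_0+\tau)$. Guess them and their outcomes, at a cost $(2N\tau)^{2k+2}$, and add them to the prescriptions. This gives two $j$-plans for which no observation is made during those steps. By minimality, observed configurations on different branches have $|q|\le q_0$, so (W2) and (W3) hold.

If the depth is at most $3T_j$, use (P4) at time $t_0$. Otherwise suppose that $t\le t'$. Explore the first branch up to $t$, and use (P1) on the second at time $t'$, with $v=x_t/\sqrt N$. The total mass is much smaller than $\epsilon_{j+1}$.

\emph{Old conditions, (G2) and (G3).} For a violation of level at most $j$, guess the beginning of the interval and use (P5). The mass is at most $2T_{j+1}^2\phi_j$. At level $j+1$, (G2) follows from (P2) as noted in section 3.2, and (G3) holds on a settled path.

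\emph{Condition (G1).} Divide the interval into $L$ pieces of $U_j$ steps. Discard the pieces with a $j$-event in $H'$, which form a fraction at most $2/\Delta$. Discard also the at most $2k$ pieces with a $j$-event whose row had one earlier in the interval or in the preceding $\tau$ steps.

At each remaining $j$-event, observe $Z_i\cdot x_t$ too. As in Lemma \ref{win}, its conditional law is $N(0,\delta_j^2-\delta_{j+1}^2)$, up to errors $N^{-0.04}$ in the scaled mean and variance. For the unperturbed law,
\[ \EE\,e^{-(h+Z_i\cdot x_t)^2/2\delta_{j+1}^2}=L^{-1}e^{-h^2/2\delta_j^2}. \]
Whether a place is a $j$-event of this unrepeated kind, outside $H'$, is known before it is observed. The conditional means at all such places sum to at least $K_j(1-3/\Delta)$. Chernoff's bound for adapted variables in $[0,1]$ covers a sum below $K_{j+1}$ with mass $e^{-cK/n^2}$.

\emph{Condition (G4).} Fix the time at which the segment ends. Continue the orbit twice from there, using two new matrices, each equal to $J^{j+1}$ plus an independent copy of $J-J^{j+1}$ in \emph{all} rows. Each plays the role of $\tilde J^{(j+1)}$, and we require $\Omega_j$ for both. By Lemma \ref{tame}, on clean continuations they have the law $R_{j+1}\otimes R_{j+1}$, up to an error $2e^{-\Delta^2/3}$.

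A clean continuation joined to the preceding orbit is $j$-good. By Lemma \ref{settle}, we may assume that both are settled. By (\ref{entropy}), they diverge at a time $t_0$ within the first $U_{j+1}$ steps, up to an error $e^{-ck^2}$. They differ there at a single place, and then both follow $J^{j+1}$ for $3T_j$ steps. By Lemma \ref{tame} again, this part is a fork of the first matrix with one prescribed place.

So a close pair of depth at most $3T_j$ is impossible if $j\le2$, and is covered as above if $j\ge3$. A deeper first close pair is covered by (P1), as above. In this case no prescriptions are needed: the two branches use matrices independent given $J^{j+1}$, so (W3) holds as it stands. The event in (B1) thus has a cover of mass at most $\epsilon_{j+1}$.

For (B2), we may suppose that there is no close pair. Explore the first continuation completely. Guess $k$ places in the second tail, in rows where the first tail has a $j$-event, and use (P2). The mass is at most $2T_j(3T_ju^{3/2}A_ju\delta_j)^k\le N^{-0.99k}$.

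Apply Lemma \ref{mom} to these two events, and divide by the thresholds in (B1) and (B2). The segment is in $B_{j+1}$, with a good preceding orbit, with probability at most $N^{-k/100}$. Summing all the cases over time gives (P5) with the bound $\phi_{j+1}$. This proves Proposition \ref{ind}.\hfill$\square$

\subsection{The trajectory of the network}
Fix $x_0$. Put $t_1=0$ and $t_{j+1}=6T_j$. Let $\mathcal G_j$ be the event that, up to time $6T_j$, the plain orbit is separated, has at most $2ju^{3/2}$ $j$-events, and satisfies the conditions of each level $l\le j$ after time $t_l$.

For $\mathcal G_1$, start with $V=\{0\}$. Lemmas \ref{run} and \ref{fork}, with a union bound over reversals, show that $\rho_{V_t}(x_t)\le C\ve$ and $x_t\notin B_1$ as long as (G2) holds. Given $J-J^1$ and the past, the coordinates of $J^1x_t$ are then independent Gaussians with variance near 1, and most have a small mean. Chernoff's bound gives (G1). Each mark of width $\rho$ has conditional probability at most $\rho$, and Lemma \ref{tame} excludes wild places, so (G2) follows as in section 3.2. Hence $\PP(\mathcal G_1^c)\le e^{-k/4}$.

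Now assume $\mathcal G_j$, and use the covers of section 3.5 with the empty record. Every configuration is free. The mass and the error of a cover directly bound an unconditional probability, and the error includes $\PP(\Omega_j^c)$. The orbit is settled after $t_j$ up to time $6T_j$, so Lemma \ref{settle}(b) is not needed. Condition (H) for at most $2k+2$ marked rows follows from (G2).

Consider the first violation, after time $6T_j$, of separation or of a condition required by $\mathcal G_{j+1}$. Until then the exploration respects its limits. Lemma \ref{settle}(a) covers a loss of separation. Every other offending interval begins after time $3T_j$, so its windows begin after $T_j\ge t_j+\tau$. The covers for the old conditions, for (G1), for (G4) and for marks of the first kind therefore apply unchanged.

By Lemma \ref{tame} at level $j$, every $(j+1)$-event before time $6T_j$ is a $j$-event. With (G2), this gives the bound on the number of $(j+1)$-events. Lemma \ref{tame} at level $j+1$ then excludes wild places. Summing over time, $\PP(\mathcal G_j\setminus\mathcal G_{j+1})\le e^{-k/4}$.

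Thus $\mathcal G_n$ has probability at least $1-ne^{-k/4}$. On this event, up to time $6T_n\ge e^{N^\gamma}$, the orbit is a separated pseudo-orbit that avoids $B_1$. Separation and (i) give (\ref{main1}), and they give the overlap part of (\ref{main2}) for $l\ge\tau$. For the rest of (\ref{main2}), apply (ii) from the configurations at times $\max(t-\tau,0)$ and $\max(t'-\tau,0)$. Replacing $J^1$ by $J$ changes the energy by at most $\|J-J^1\|$, which is at most $3\delta_1$ except with probability $e^{-cN}$. This proves the theorem.\hfill$\square$

\section{Discussion}
For weakly symmetric Gaussian couplings, the stationary overlaps and energy assumed in \cite{BP} describe a finite network for a stretched-exponential time. During that time the trajectory does not close, although for $\eta>0$ the mean number of short cycles is exponentially large.

The result falls short of the picture of \cite{BP} in four respects.
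\begin{itemize}
\item The exponent $\gamma$ is tiny. We have not optimized it, but the method cannot reach 1 as it stands, since it needs far fewer than $N$ events in each window.
\item The symmetry must be small. This is used only in section 2. Extending Proposition \ref{base} and the two lemmas before it to larger $|\eta|$ would require control of the loss of memory there.
\item The theorem bounds the sum of the transient and the period. It does not decide whether the final cycle is long, and so does not locate the transition near $\eta=0.33$.
\item The proof uses about $N^\gamma\log N$ digits of each coupling. It says nothing about couplings $\pm1$.
\end{itemize}

\end{document}
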